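# The Price of Adaptive Aggregation in Average Reward Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to logarithmic factors, how much regret a learner can save by aggregating the states of an unknown communicating Markov decision process online, and how much it must risk in return. Let there be $S$ states and $A$ actions, and let $H$ be the span of the optimal bias. For each $\lambda\in[1,S]$ we give an algorithm whose regret has leading term $\sqrt{H(K+S/\lambda)AT}$ if the states form $K$ separated meta-states, and $\sqrt{\lambda HSAT}$ in any case. It needs no prior knowledge and also handles approximate aggregations. A lower bound shows that this trade-off is optimal for every $\lambda$. In particular, no minimax optimal algorithm can guarantee a gain from aggregation.

## 1 Introduction

If many states of a Markov decision process (MDP) behave alike, a learner should be able to pool its observations of them. Ortner [20] proposed the algorithm UCAgg, which looks for such states while learning. In an MDP of diameter $D$ its regret is at most
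$$49\,CDS\sqrt{AT\log(T/\delta)},$$
where $C$ bounds the length of chains of overlapping confidence sets within a meta-state. His polynomial time aggregation procedure guarantees $C\le\sqrt S$. This bound limits the harm that aggregation does, but shows no gain from it. Algorithms without aggregation have since reached the minimax rate $\sqrt{HSAT}$ [25,5,24].

In this paper we show that online aggregation can go below that rate, and we identify the price. At one end of our family of algorithms, the leading term is $\sqrt{HKAT}$ on MDPs with $K$ separated meta-states, as if these were known. On all other MDPs it is at most $S\sqrt{HAT}$, which still improves on UCAgg by a factor of at least $C\sqrt D$, up to logarithms. At the other end we recover the minimax rate. We also prove that, for every algorithm, the product of the regret on aggregable MDPs and the worst-case regret is at least of order $DSAT$. So the known minimax algorithms cannot attain our bound, whatever their analysis.

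Learning with a given aggregation is studied in [8], and selection from a given list of representations in [18]. Asadi et al. [1] bound the regret for a known equivalence of state-action pairs, and propose a clustering method for an unknown one.

The closest results for unknown structure concern block MDPs, where each state is emitted by a hidden meta-state. Azizzadenesheli et al. [3] approach the regret of UCRL on the hidden MDP under ergodicity and rank assumptions. Van Vuren et al. [23] obtain a leading term independent of $S$ for episodic block MDPs that are identifiable and covered by uniform exploration. Both guarantees presuppose that the structure is present. We assume only that the MDP is communicating.

## 2 Setting

**Definition 1** An *MDP* has a set $\mathcal S$ of $S\ge2$ states and a set of $A$ actions. Action $a$ in state $s$ yields a reward in $[0,1]$ with mean $r(s,a)$ and a next state with distribution $p(s,a)$. Let $\eta_g(s)$ be the least expected number of steps needed to get from $s$ to $g$. The *diameter* is $D:=\max_{s,g}\eta_g(s)$.

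We assume $D<\infty$. We write $pf$ and $\sigma(p,f)$ for the mean and standard deviation of a function $f$ under a distribution $p$, and $\operatorname{sp}(f):=\max f-\min f$. Let $\rho^*$ be the optimal average reward. It is known [21,4] that there is a *bias* $h^*$ with $\operatorname{sp}(h^*)\le D$ such that
$$\rho^*+h^*(s)=\max_a\{r(s,a)+p(s,a)h^*\},\qquad \eta_g(s)=1+\min_a p(s,a)\eta_g\quad(s\ne g).\tag{1}$$
Set $H:=\max\{1,\operatorname{sp}(h^*)\}\le D$. The *regret* after $T$ steps is $\sum_{t\le T}(\rho^*-r_t)$, where $r_t$ is the reward at step $t$. The notation $x\lesssim y$ means $x\le cy$ for an absolute constant $c$.

## 3 Aggregation

The elements of a partition $\mathcal Q$ of $\mathcal S$ are called *meta-states*. A function on $\mathcal Q$ is also regarded as a function on $\mathcal S$. We compare states by the pseudometric
$$d_{\mathcal Q}(s,s'):=\max_a\Big\{|r(s,a)-r(s',a)|+\sum_{X\in\mathcal Q}|p(X|s,a)-p(X|s',a)|\Big\},$$
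which can only grow when $\mathcal Q$ is refined.

**Definition 2** A partition $\mathcal P$ is an *$\varepsilon$-aggregation* if $d_{\mathcal P}(s,s')\le\varepsilon$ whenever $s,s'$ share a meta-state. It is *perfect* if $\varepsilon=0$.

Perfect aggregations are those of [20]. The partition $\mathcal P_0$ into singletons is always perfect. The next notion measures how hard an aggregation is to find.

**Definition 3** A partition $\mathcal P$ is *$\Delta$-separated* if every strictly coarser partition $\mathcal Q$ has a meta-state that can be cut into two nonempty parts with $d_{\mathcal Q}(s,s')\ge\Delta$ for all $s,s'$ in different parts.

Every MDP has a perfect aggregation that is $\Delta$-separated for some $\Delta>0$, namely one with the fewest meta-states. Indeed, a strictly coarser $\mathcal Q$ is not perfect, so one of its meta-states contains $s,s'$ with $d_{\mathcal Q}(s,s')>0$. Cut it into the states at distance zero from $s$ and the rest.

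Separation places no restriction on the gaps between the values of actions.

## 4 Online Aggregation

### 4.1 The Algorithm

We use two subroutines, with parameters $\tau$ and $\iota$ set by the main algorithm. Each execution of a subroutine, called a *run*, starts in the current state with empty statistics. Let $\operatorname{he}(p,q):=\|\sqrt p-\sqrt q\|_2$ be the Hellinger distance.

**Opt$(\mathcal Q)$** is an optimistic learner that pools observations within meta-states. For each pair $(X,a)$ it keeps a count $n$, an empirical mean reward $\hat r$, and the empirical distribution $\hat p$ of the next meta-state. An episode starts at the first step and whenever a count has just reached one of $1,2,4,\dots$. At that point it sets
$$\tilde r(X,a):=\min\{1,\hat r+\sqrt{\iota/n}\},\qquad \mathcal C(X,a):=\{q:\operatorname{he}^2(\hat p,q)\le\iota/n\}.\tag{2}$$
If $n=0$, then $\tilde r:=1$ and $\mathcal C$ consists of all distributions on $\mathcal Q$. With
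$$\mathcal Lu(X):=\max_a\Big\{\tilde r(X,a)+\max_{q\in\mathcal C(X,a)}qu\Big\},$$
it computes a function $u$ with $\operatorname{sp}(\mathcal Lu-u)\le1/\tau$ (see Section 8.2), and plays maximizing actions during the episode. Its optimistic gain is $\tilde\rho:=\max(\mathcal Lu-u)$. The *deficit* of a run is the observable sum of $\tilde\rho_i-r_i$ over its steps so far.

**Cover** collects samples of all state-action pairs. A pair is *open* if its count is below the least of $1,2,4,\dots$ that exceeds the smallest count. Cover works like Opt$(\mathcal P_0)$ with two changes. Open pairs get $\tilde r=1$ and the set of all distributions. All other pairs get $\tilde r=0$ and the set in (2).

**Algorithm 1** TestAgg

**Input:** $\delta\in(0,1)$ and $\lambda\in[1,S]$.

Proceed in *phases* of $\tau=2,4,8,\dots$ steps, with
$$\iota:=10\log(2SA\tau/\delta),\qquad \mu:=\min\{\lambda,\lceil\tau/(S^3A)\rceil\}.$$
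In each phase, play *rounds* with budgets $B=1,2,4,\dots$, breaking off when the $\tau$ steps are used up. A round has four stages.

1. *Aggregate.* Run Cover for $B$ steps. Compute a partition $\mathcal Q$ from its samples by Algorithm 2.
2. *Probe.* Run Opt$(\mathcal P_0)$ for $m:=\lceil\tau/\mu\rceil$ steps. If its deficit ever exceeds $B$, start the next round at once. Otherwise let $\hat\rho$ be its average reward.
3. *Exploit.* Run Opt$(\mathcal Q)$ until the sum of $\hat\rho-r_i$ over this run exceeds $\mu B$.
4. *Fall back.* Run Opt$(\mathcal P_0)$ until its deficit exceeds $\sqrt\mu\,B$.

The algorithm never verifies that $\mathcal Q$ is correct. It keeps $\mathcal Q$ as long as the rewards compare well with those of a short run without aggregation. The threshold in stage 4 is chosen so that rejecting a correct partition is affordable too.

The only property of the aggregation procedure that we need is the following. It is proved in Section 6.

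**Lemma 1** *Let $\mathcal P$ be a $\Delta$-separated $\varepsilon$-aggregation with $K$ meta-states. Let $n\ge1$ be the smallest count after stage 1, and $\zeta:=8\sqrt{K\iota/n}$. Suppose that $\varepsilon\le\zeta<\Delta/3$ and that for all $s,a$*
$$|\hat r(s,a)-r(s,a)|+\sum_{X\in\mathcal P}|\hat p(X|s,a)-p(X|s,a)|\le\zeta/2.\tag{3}$$
*Then Algorithm 2 returns $\mathcal P$.*

### 4.2 Regret Bounds for Online Aggregation

**Theorem 1** *Consider an MDP with finite diameter and any initial state. Let $\mathcal P$ be any $\Delta$-separated $\varepsilon$-aggregation of it, with $K$ meta-states. With probability at least $1-\delta$, for all $T$, the regret of TestAgg is at most an absolute constant times $\log^4(2SAT/\delta)$ times the smallest of*

$$\sqrt{H(K+S/\lambda)AT}+D\varepsilon T+\lambda DSA\,(S+K/\Delta^2),\tag{a}$$

$$\sqrt{\lambda HSAT}+\lambda DS^2A,\tag{b}$$

$$DS\sqrt{AT}.\tag{c}$$

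The algorithm is given none of $\mathcal P,K,\varepsilon,\Delta,H,D$. By (c), up to constants and logarithms, it is never worse than the bound of [20] with $C=1$. For $\lambda=S$ and a perfect aggregation, (a) becomes
$$\sqrt{HKAT}+DS^2A(S+K/\Delta^2),$$
so that neither $S$ nor $D$ multiplies $\sqrt T$.

The next theorem applies to all algorithms, including randomized ones that know $D$ and $T$.

**Theorem 2** *Let $S=2^{\ell+1}+1$ with $\ell\ge1$, let $A\ge3$ be odd, and let $D\ge10(\ell+1)$. For every algorithm the following holds among MDPs with $S$ states, $A$ actions and diameter at most $D$.*

*(i) Let $DSA\le B\le2^{-13}\sqrt{DSAT}$. There are MDPs $M_0,M_1$ such that the expected regret either exceeds $B$ on $M_0$ or is at least $2^{-23}DSAT/B$ on $M_1$. Both have perfect aggregations with at most $2\ell+3$ meta-states. That of $M_0$ is $\frac12$-separated, and that of $M_1$ is $2^{-8}\sqrt{DSA/B}$-separated.*

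*(ii) Let $2\ell+3\le K\le S$ and $T\ge2^{20}DKA$. The expected regret is at least $2^{-14}\sqrt{DKAT}$ on some MDP that has a $\frac1K$-separated perfect aggregation with at most $K$ meta-states.*

For $B$ of order $\sqrt{DSAT/\lambda}$, the bound for $M_1$ is of order $\sqrt{\lambda DSAT}$, matching (b). Expressed through the separation $\Delta$ of $M_1$, it is of order $\lambda DSA/\Delta^2$. Hence the separation term in (a), including its factor $\lambda$, is also necessary up to the factor $K$.

Together the theorems describe all achievable guarantees. Take $S,A,D,K$ as in Theorem 2 and $0<\Delta\le1/K$. Let $R_{\rm all}$ be an algorithm's largest expected regret over MDPs with $S$ states, $A$ actions and diameter at most $D$. Let $R_{\rm agg}$ be the largest over those that have a $\Delta$-separated perfect aggregation with at most $K$ meta-states.

**Corollary 1** *If $T$ exceeds a polynomial in $S,A,D,1/\Delta$, every algorithm satisfies*
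$$R_{\rm agg}\gtrsim\sqrt{DKAT},\qquad R_{\rm all}\gtrsim\sqrt{DSAT},\qquad R_{\rm agg}\,R_{\rm all}\gtrsim DSAT.$$
*Conversely, any two target values satisfying these inequalities are achieved by TestAgg up to a factor $O(\log^4(SAT))$.*

*Proof* The first two inequalities are Theorem 2(ii), the second with $K=S$. If $R_{\rm agg}>2^{-13}\sqrt{DSAT}$, the third follows from the second. Otherwise it follows from Theorem 2(i) with $B=R_{\rm agg}$. For the converse, apply Theorem 1 with $\delta=1/T$ and with $\lambda$ the point of $[1,S]$ closest to $DSAT/R_{\rm agg}^2$. ∎

In particular, an algorithm with worst-case regret $\tilde O(\sqrt{DSAT})$ has regret $\tilde\Omega(\sqrt{DSAT})$ even on MDPs with $O(\log S)$ well separated meta-states. On these MDPs, TestAgg with $\lambda=S$ has regret $\tilde O(\sqrt{DAT})$ for large $T$.

## 5 Proof of Theorem 1

### 5.1 Preliminaries

If $\varepsilon D>1$, then (a) is trivial, and for (b) and (c) we may replace $\mathcal P$ by a separated perfect aggregation. So assume $\varepsilon D\le1$. Sections 5.1–5.3 do not use separation. They therefore also apply to $\mathcal P_0$, with $K=S$ and $\varepsilon=0$.

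We have $\operatorname{he}^2(p,q)\le\min\{\|p-q\|_1,\mathrm{KL}(p\|q)\}$, and
$$\begin{aligned}|(q-p)f|&\le2\operatorname{he}(p,q)\,\sigma(p,f)+\operatorname{he}^2(p,q)\operatorname{sp}(f),\\ \sigma(q,f)&\le\sigma(p,f)+\operatorname{he}(p,q)\operatorname{sp}(f).\end{aligned}\tag{4}$$
To see (4), center $f$ at $pf$ and let $e=\sqrt q-\sqrt p$. The first line is Cauchy–Schwarz applied to $q-p=2\sqrt p\,e+e^2$. The second is the triangle inequality for $\|(\sqrt p+e)f\|_2$.

We use Freedman's inequality [11] in the following form. Let $\xi_i$ be martingale differences with $|\xi_i|\le R$, and let $V_t$ be the sum of the first $t$ conditional variances. With probability at least $1-2\tau e^{-\iota}$,
$$\Big|\sum_{i\le t}\xi_i\Big|\le2\sqrt{V_t\iota}+R\iota\qquad\text{for all }t\le\tau.\tag{5}$$
This is the maximal inequality for the supermartingales $\exp(x\sum_{i\le t}\xi_i-x^2V_t)$, with a union bound over $x=\pm1/(jR)$, $j=1,\dots,\tau$.

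The next lemma transfers (1) to the meta-states. Fix a state $s_X$ in each $X\in\mathcal P$, and let $\bar{\mathcal L}w(X):=\max_a\{r(s_X,a)+p(s_X,a)w\}$.

**Lemma 2** *(i) There is a function $h$ on $\mathcal P$ with $\operatorname{sp}(h)\le2H$ and $|\bar{\mathcal L}h-h-\rho^*|\le\varepsilon H$.*

*(ii) For each $G\in\mathcal P$ there is $\eta_G:\mathcal P\to[0,D]$ with $\eta_G(G)=0$ such that each $X\ne G$ has an action $a$ with $p(s,a)\eta_G\le\eta_G(X)-\frac12$ for all $s\in X$.*

*Proof* For a function $f$ on $\mathcal P$, changing $s$ within its meta-state changes $p(s,a)f$ by at most $\varepsilon\operatorname{sp}(f)/2$. It changes $r(s,a)+p(s,a)f$ by at most $\varepsilon\max\{1,\operatorname{sp}(f)/2\}$.

(i) Shift $h^*$ into $[0,H]$. Put $w^-(X):=\max_{s\in X}h^*(s)-H$ and $w^+(X):=\min_{s\in X}h^*(s)$, so that $-H\le w^-\le w^+\le H$. Applying (1) at the maximizing and the minimizing state gives
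$$\bar{\mathcal L}w^--\rho^*+\varepsilon H\ge w^-,\qquad \bar{\mathcal L}w^+-\rho^*-\varepsilon H\le w^+.$$
Let $F(w)$ be the pointwise median of $w$ and the two functions $\bar{\mathcal L}w-\rho^*\pm\varepsilon H$. Then $F$ is monotone, $F(w^-)\ge w^-$ and $F(w^+)\le w^+$. By the Knaster–Tarski theorem it has a fixed point $h$ between $w^-$ and $w^+$, which is as required.

(ii) Pick $g\in G$ and let $\eta_G(X):=\min_{s\in X}\eta_g(s)$. At the minimizing state $s$, (1) gives an action with $p(s,a)\eta_G\le\eta_G(X)-1$. Passing to another state of $X$ costs at most $\varepsilon D/2\le\frac12$. ∎

In particular,
$$r(s,a)+p(s,a)h\le\rho^*+h(s)+2\varepsilon H\qquad\text{for all }s,a.\tag{6}$$

### 5.2 Failing Confidence Regions

The sets (2) are in general too small to contain the true distributions. They are nevertheless optimistic in any fixed direction.

**Lemma 3** *Let $Y_1,\dots,Y_n$ be an adapted sequence in a finite set, with empirical distribution $\hat p$. Let $f$ and $b$ be fixed, and suppose each $f(Y_i)$ has conditional mean at least $b$. With probability at least $1-(n+1)e^{-\iota}$ there is a distribution $q$ with $\operatorname{he}^2(\hat p,q)\le\iota/n$ and $qf\ge b$.*

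*Proof* If $b=\max f$, take $q=\hat p$. Otherwise let $y:=(\max f-f)/(\max f-b)\ge0$ and
$$W(x):=\prod_{i\le n}\big(1-x+xy(Y_i)\big),\qquad x\in[0,1].$$
Each $W(x)$ has mean at most 1. Moreover, $W$ is a nonnegative combination of the polynomials $x^j(1-x)^{n-j}$. Each of these is bounded by $1/\binom nj$, which is $n+1$ times its integral. So $\max W\le(n+1)\int_0^1W$, and Markov's inequality gives $\max W\le e^\iota$ with the stated probability.

Let $x^*$ maximize $W$, and put $q_0:=\hat p/(1-x^*+x^*y)$ on the support of $\hat p$. First-order optimality for $\log W$ gives $\sum_z q_0(z)(1-x+xy(z))\le1$ for all $x\in[0,1]$. Taking $x=0$ and $x=1$ shows that $q_0$ has mass at most 1 and that $q_0y\le1$.

Form $q$ by adding the missing mass at a maximizer of $f$, where $y=0$. Then $qy\le1$, that is, $qf\ge b$. Finally, $\mathrm{KL}(\hat p\|q)\le\frac1n\log W(x^*)\le\iota/n$. ∎

Consider a run on $\mathcal P$ or $\mathcal P_0$, conditionally on the history at its start. Fix a pair $(X,a)$ and a count $n$ that it reaches. Let $r^{\rm av}$ and $p^{\rm av}$ be the averages of the true mean rewards and transition distributions over its first $n$ visits. The *good event* requires:

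- **(E1)** $|\hat r-r^{\rm av}|\le\sqrt{\iota/n}$.
- **(E2)** $|(\hat p-p^{\rm av})f|\le2\sigma(p^{\rm av},f)\sqrt{\iota/n}+\operatorname{sp}(f)\iota/n$ for $f=h$ and for the indicators of the run's meta-states. For Cover we also include the indicators of the meta-states of $\mathcal P$.
- **(E3)** $\max_{q\in\mathcal C(X,a)}qf\ge\min_{s\in X}p(s,a)f$ for $f=h$ and all $f=-\eta_G$.

These follow from the Azuma–Hoeffding inequality, (5) and Lemma 3, respectively. For (E2), note that an average of variances is at most the variance of the mixture. For (E3), visits that never occur contribute a factor 1 to $W$.

The good event also requires (5) for the martingales along the trajectory used in Section 5.3, at most five per run. In defining them, replace $u$ by 0 if its span exceeds $4D$. By (7) below, which uses only (E3), this replacement never occurs on the good event.

The failure probability of a run is at most $22S^2A\tau^2e^{-\iota}$, and a phase has at most $\tau$ runs. Summing over phases gives less than $\delta$. We work on the good event from now on.

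On this event (3) holds. Indeed, summing (E2) over the meta-states of $\mathcal P$ bounds the transition error by $\min\{2,\,2\sqrt{K\iota/n}+K\iota/n\}\le3\sqrt{K\iota/n}$, and (E1) bounds the reward error.

### 5.3 A Single Run

#### 5.3.1 The Optimistic Operator

The operator $\mathcal L$ is monotone and commutes with adding constants. Hence, if $X$ maximizes $w-u$, then
$$\tilde\rho\ge\mathcal Lu(X)-u(X)\ge\mathcal Lw(X)-w(X).$$

At a maximizer $G$ of $u$ we have $\mathcal Lu(G)-u(G)\le1$, so $\tilde\rho\le\frac32$. Take $w=-4\eta_G$. By (E3) and Lemma 2(ii), $\mathcal Lw-w\ge2$ outside $G$. Therefore $w-u$ is maximized at $G$. This means $u(G)-u\le4\eta_G$, so for both Opt and Cover
$$\operatorname{sp}(u)\le4D.\tag{7}$$

For Opt, (E1) and (E3) give $\mathcal Lh\ge\bar{\mathcal L}h-2\varepsilon H$. Taking $w=h$ yields
$$\tilde\rho\ge\rho^*-3\varepsilon H.\tag{8}$$

#### 5.3.2 The True Transition Probabilities

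Number the steps of the run by $i$, and consider its first $t\le\tau$ steps. At step $i$ we use the following notation:

- $X_i$ is the meta-state, and $u_i,\tilde\rho_i$ belong to the current episode.
- $\bar r_i$ is the true mean reward, and $p_i$ is the true distribution of $X_{i+1}$.
- $\tilde r_i,q_i$ attain the maximum in $\mathcal Lu_i(X_i)$.
- $n_i$ is the count of the played pair at the start of the episode, or 1 if that count is zero.

A pair with $n_i\in[2^j,2^{j+1})$ is played at most $2^j$ times, apart from its first visit. So $\sum_i1/n_i\le KA\iota$. There are also at most $KA\iota$ episodes. Put
$$\alpha_i:=K\iota/n_i+\varepsilon,\qquad \Lambda:=K^2A\iota^2+\varepsilon t\ \ge\ \sum_{i\le t}\alpha_i.$$

By (E2), $|\sqrt{\hat p(X)}-\sqrt{p^{\rm av}(X)}|\le3\sqrt{\iota/n}$ for each $X$, as one sees by distinguishing whether $p^{\rm av}(X)\ge\iota/n$. Also $\operatorname{he}^2(p^{\rm av},p_i)\le\varepsilon$. Consequently, when the played pair uses the set (2),
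$$q_i,\ \hat p,\ p^{\rm av},\ p_i\quad\text{have mutual Hellinger distances}\ \lesssim\sqrt{\alpha_i}.\tag{9}$$

For predictable functions $f_i$ write $V(f):=\sum_{i\le t}\sigma^2(p_i,f_i)$. Inserting $u_i(X_{i+1})$, applying (5), and telescoping within episodes using (7), we get
$$\sum_{i\le t}\big(p_iu_i-u_i(X_i)\big)\lesssim\sqrt{\iota V(u)}+D\Lambda.\tag{10}$$

**Lemma 4** *Let the $f_i$ have span at most $R$ and change at most $k$ times. Suppose $f_i(X_i)-p_if_i\le x_i$ with $x_i\ge0$. Then, when (5) holds for the martingale in the proof, $V(f)\lesssim R\sum_{i\le t}x_i+R^2(k+\iota)$.*

*Proof* Shift each $f_i$ to have minimum 0, and write
$$\sigma^2(p_i,f_i)=\big[p_if_i^2-f_i^2(X_{i+1})\big]+\big[f_i^2(X_{i+1})-f_i^2(X_i)\big]+\big[f_i^2(X_i)-(p_if_i)^2\big].$$
The first brackets are martingale differences with conditional variance at most $4R^2\sigma^2(p_i,f_i)$. They sum to at most $4R\sqrt{\iota V(f)}+R^2\iota$. The second brackets sum to at most $(k+1)R^2$. The third is at most $2Rx_i$. Solving for $V(f)$ gives the claim. ∎

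#### 5.3.3 Summing over Episodes

**Lemma 5** *The deficit of Opt$(\mathcal P)$ satisfies*
$$\sum_{i\le t}(\tilde\rho_i-r_i)\lesssim\iota\sqrt{HKAt}+DK^2A\iota^2+D\varepsilon t.$$
*If $\varepsilon=0$, then also $\sum_{i\le t}(r_i-\rho^*)\lesssim\sqrt{Ht\iota}+H\iota$.*

*Proof* Let $\beta_i:=|\tilde r_i-\bar r_i|+|(q_i-p_i)u_i|$ and $\Sigma:=\sum_{i\le t}\beta_i$. By the choice of $u_i$,
$$\tilde\rho_i-\bar r_i\le\beta_i+p_iu_i-u_i(X_i)+1/\tau.\tag{11}$$
Put $f_i:=u_i-h$, which has span at most $6D$. Combining (6), (8) and (11) gives
$$f_i(X_i)-p_if_i\le\beta_i+1/\tau+5\varepsilon H.$$
By (6) we also have $p_ih-h(X_i)\le3$. Lemma 4, applied to $f_i$ and to $-h$, yields
$$V(f)\lesssim D\Sigma+D^2\Lambda,\qquad V(h)\lesssim Ht+H^2\iota.\tag{12}$$

To bound $\beta_i$, decompose
$$(q_i-p_i)u_i=(q_i-p_i)f_i+(q_i-\hat p)h+(\hat p-p^{\rm av})h+(p^{\rm av}-p_i)h.$$
Bound the first term by (4) and (9), the second by (4) and (2), the third by (E2), and the fourth by $\varepsilon H$. Then use the second line of (4) and (9) to replace $\sigma(\hat p,h)$ and $\sigma(p^{\rm av},h)$ by $\sigma(p_i,h)$. Since $|\tilde r_i-\bar r_i|\le2\sqrt{\iota/n_i}+\varepsilon$, we obtain
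$$\beta_i\lesssim\sqrt{\iota/n_i}\,\big(1+\sigma(p_i,h)\big)+\sqrt{\alpha_i}\,\sigma(p_i,f_i)+D\alpha_i.$$
This also holds for unvisited pairs, where $\alpha_i\ge1$. By Cauchy–Schwarz and (12),
$$\Sigma\lesssim\iota\sqrt{KA(t+V(h))}+\sqrt{\Lambda V(f)}+D\Lambda\lesssim\iota\sqrt{HKAt}+\sqrt{D\Lambda\Sigma}+D\Lambda.$$
Hence $\Sigma\lesssim\iota\sqrt{HKAt}+D\Lambda$.

Now sum (11) and apply (10). As $V(u)\le2V(f)+2V(h)$ and $\iota\le\Lambda$, we have $\sqrt{\iota V(u)}\lesssim\sqrt{Ht\iota}+\Sigma+D\Lambda$. By (5), replacing $\bar r_i$ with $r_i$ costs at most $\sqrt{t\iota}+\iota$. This proves the first claim.

If $\varepsilon=0$, then (6) reads $\bar r_i-\rho^*\le h(X_i)-p_ih$. By (5) and telescoping, the right side sums to $\lesssim\sqrt{\iota V(h)}+H\iota$. The second claim follows from (12). ∎

**Lemma 6** *If the smallest count after $t$ steps of Cover is $n$, then $t\lesssim DSA(n+S\iota^2)$.*

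*Proof* Here $\Lambda=S^2A\iota^2$. Some pair is always open, and at its state $\mathcal Lu-u\ge1$. Thus $\mathcal Lu-u\ge\frac12$ everywhere. With $\beta_i:=\tilde r_i+|(q_i-p_i)u_i|$ and $\Sigma:=\sum_{i\le t}\beta_i$, this gives
$$\tfrac12\le\beta_i+p_iu_i-u_i(X_i).\tag{13}$$
Lemma 4 shows $V(u)\lesssim D\Sigma+D^2\Lambda$.

Open pairs are played at most $SA(2n+1)$ times, each time with $\beta_i\le5D$. At all other steps, (4) and (9) give $\beta_i\lesssim\sqrt{\alpha_i}\,\sigma(p_i,u_i)+D\alpha_i$. Therefore
$$\Sigma\lesssim DSAn+\sqrt{D\Lambda\Sigma}+D\Lambda,$$
so $\Sigma\lesssim DSAn+D\Lambda$. Summing (13) and using (10) gives $t\lesssim\Sigma+D\Lambda$. ∎

### 5.4 Summing over Rounds and Phases

Fix a phase. All bounds below also hold for an initial part of a round. Put
$$B^*:=\iota\sqrt{HSA\tau/\mu}+DS^2A\iota^2.$$
A round is followed by another only if Opt$(\mathcal P_0)$ has deficit above $B$ within $m\le2\tau/\mu$ steps, or above $\sqrt\mu B$ within $\tau$ steps. In both cases Lemma 5 gives $B\lesssim B^*$. So the budgets of all rounds of the phase sum to $\lesssim B^*$.

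A phase has at most $\iota$ rounds. At most $\log_2(2T)$ phases start by step $T$, and each has $\tau\le2T$.

#### 5.4.1 Arbitrary Partitions

By (8), the regret of Opt$(\mathcal P_0)$ is at most its deficit, which grows by at most 2 per step. So stages 1, 2 and 4 have regret at most $B$, $B+2$ and $\sqrt\mu B+2$.

If stage 3 is reached, then $\rho^*-\hat\rho\le B/m$. Whatever $\mathcal Q$ is, the regret of stage 3 is then at most $\mu B+1+\tau B/m\le2\mu B+1$. Thus
$$\text{the regret of any round is}\ \lesssim\mu B.\tag{14}$$
The regret of the phase is therefore $\lesssim\mu B^*$. As $\mu\le\lambda$, this proves (b).

Further, $\mu\le1+\min\{S,\tau/(S^3A)\}\le1+\sqrt{\tau/(S^2A)}$. Together with $\mu\le S$ this gives
$$\mu B^*\lesssim\iota^2\big(DS\sqrt{A\tau}+DS^2A\big).$$
This proves (c) for $T\ge S^2A$. For smaller $T$, (c) exceeds $T$.

#### 5.4.2 The Gain from Aggregation

Let $R^*:=\iota\sqrt{HKA\tau}+DK^2A\iota^2+D\varepsilon\tau$. A round that does not complete stage 1 has regret at most $B\lesssim B^*$. For any other round take $n$ and $\zeta$ from Lemma 1, with $\zeta=\infty$ if $n=0$.

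*Case 1: $\zeta\ge\Delta/3$.* Then $n\lesssim K\iota/\Delta^2$. By Lemma 6 and (14), the regret of the round is $\lesssim\iota^2\mu DSA(S+K/\Delta^2)$.

*Case 2: $\zeta<\varepsilon$.* Since $n\le B/(SA)$, we have $SA/B\le\varepsilon^2/\iota\le\varepsilon/\iota$. If the second term of $B^*$ is the larger one, then $\mu B\lesssim\iota^2\mu DS^2A$. Otherwise $\mu B^2\lesssim\iota^2HSA\tau$, and hence
$$\mu B\lesssim\iota^2H\tau\,SA/B\le\iota H\varepsilon\tau.$$
By (14), these bound the regret of the round.

*Case 3: $\varepsilon\le\zeta<\Delta/3$.* By Lemma 1, $\mathcal Q=\mathcal P$. Stages 1 and 2 have regret $\lesssim B^*$. By (8) and Lemma 5, stage 3 has regret $\lesssim R^*$.

Suppose that stage 4 is reached. The stopping rule of stage 3 and the second claim of Lemma 5, applied to the probe, give
$$\mu B\lesssim R^*+\tau\max\{0,\hat\rho-\rho^*\}\lesssim R^*+\sqrt{\mu H\tau\iota}+\mu H\iota.$$
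Dividing by $\sqrt\mu$ shows that stage 4 has regret $\lesssim\sqrt\mu B\lesssim R^*+\mu H\iota$.

In every case, the regret of the round is
$$\lesssim\iota^2\Big(\sqrt{HKA\tau}+\sqrt{HSA\tau/\mu}+D\varepsilon\tau+\lambda DSA(S+K/\Delta^2)\Big).$$
If $\mu<\lambda$, then $\tau/\mu\le S^3A$, so the second term is at most $DS^2A$. Summing over rounds and phases proves (a). ∎

## 6 An Algorithm for Aggregation

Like [9,20], we use the connected components of a similarity graph. The right threshold depends on the unknown $K$, so we try all values and take the first that is consistent with its own output.

Let $\hat d_{\mathcal Q}$ be $d_{\mathcal Q}$ computed from the empirical estimates, and let $n$ be the smallest count. Let $\Phi_k(\mathcal Q)$ be the partition into components of the graph that joins $s$ and $s'$ when $\hat d_{\mathcal Q}(s,s')\le16\sqrt{k\iota/n}$.

**Algorithm 2** Compute an aggregation from samples

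1. If $n=0$, return $\mathcal P_0$.
2. For $k=1,\dots,S$, apply $\Phi_k$ to the trivial partition $\{\mathcal S\}$ a total of $S$ times. Call the result $\mathcal Q_k$.
3. Return $\mathcal Q_k$ for the least $k$ with $|\mathcal Q_k|\le k$.

*Proof of Lemma 1* Refining $\mathcal Q$ or lowering $k$ can only remove edges. By induction, the iterates of $\Phi_k$ get successively finer, so $\mathcal Q_k$ is a fixed point of $\Phi_k$. Likewise, $\mathcal Q_k$ refines $\mathcal Q_K$ for $k\le K$.

For $k=K$ the threshold is $2\zeta$. Suppose that $\mathcal P$ refines $\mathcal Q$. Then $|\hat d_{\mathcal Q}-d_{\mathcal Q}|\le\zeta$ by (3). Two states in one meta-state of $\mathcal P$ thus have $\hat d_{\mathcal Q}\le\varepsilon+\zeta\le2\zeta$, so $\mathcal P$ also refines $\Phi_K(\mathcal Q)$. Hence $\mathcal P$ refines $\mathcal Q_K$.

If $\mathcal Q_K$ were strictly coarser, one of its meta-states could be cut into parts at empirical distance at least $\Delta-\zeta>2\zeta$. This is impossible, as the meta-states of a fixed point are connected. So $\mathcal Q_K=\mathcal P$. For $k<K$ we have $|\mathcal Q_k|\ge K>k$, and therefore the algorithm returns $\mathcal Q_K$. ∎

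## 7 Proof of Theorem 2

### 7.1 The MDPs

We modify the tree construction of [14, Chapter 38]. Write $A=2k+1$ and $L:=D/5\ge2(\ell+1)$. Let $J:=2^\ell k$, so that $DSA/40\le LJ\le DSA$. Under the assumptions of (i),
$$LJ\le B\le2^{-10}\sqrt{LJT}.\tag{15}$$
Set $\theta:=2^{-10}LJ/B$. Then $\theta\le2^{-10}$ and $\theta^2T\ge L$, and hence $\theta T\ge2^{10}L$.

The states of $M_0$ are the nodes of a complete binary tree of depth $\ell$, and two further states $g$ and $b$. The initial state is the root. At an inner node, action 0 leads to the left child and all other actions lead to the right child. From $g$ and $b$, every action returns to the root with probability $1/L$ and otherwise stays. A leaf has three kinds of action:

- Action 0 leads to $g$ with probability $\frac12+\theta$, and otherwise to $b$.
- Each of $k$ *arms* leads to $g$ with probability $\frac12$, and otherwise to $b$.
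- Each of $k$ *tests* leads to $b$ and gives a Bernoulli reward of mean $\frac12$.

State $g$ gives reward 1, and all remaining rewards are 0.

There are $J$ alternatives $M_{x,i}$, one for each leaf $x$ and each $i\le k$. In $M_{x,i}$, arm $i$ at $x$ reaches $g$ with probability $\frac12+2\theta$, and test $i$ at $x$ has mean $\frac12+\sqrt\theta$.

In all these MDPs, the root is reachable from every state in expected time at most $2L$, and conversely. So the diameter is at most $D$.

### 7.2 Their Aggregations

In $M_0$, the levels of the tree together with $\{g\}$ and $\{b\}$ form a perfect aggregation. In $M_{x,i}$, also split off each node on the path to $x$. This gives a perfect aggregation with $2\ell+3$ meta-states.

Let $\Delta=\frac12$ for $M_0$, and $\Delta=\sqrt\theta\ge2^{-8}\sqrt{DSA/B}$ for $M_{x,i}$. Let $\mathcal Q$ be a coarsening of the stated partition in which no meta-state can be cut at distance $\Delta$. Then any set at $d_{\mathcal Q}$-distance at least $\Delta$ from its complement is a union of meta-states of $\mathcal Q$.

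By the rewards, this applies to $\{g\}$, to the set of leaves, and in $M_{x,i}$ to $\{x\}$. If a set $U$ of non-root nodes is such a union, then so is its set of parents. Indeed, each parent can enter $U$ with certainty, and no other state can enter it. Going up the tree, and obtaining $\{b\}$ as a complement, we find that $\mathcal Q$ is the stated partition. That partition is therefore $\Delta$-separated.

### 7.3 The Regret

By (1), $h^*(g)-h^*(b)=L$. Give action $a$ at leaf $y$ the value $r(y,a)+L\,p(g|y,a)$. Its *loss* is the largest value of any leaf-action pair minus its own value.

The nonnegative gaps $\rho^*+h^*(s)-r(s,a)-p(s,a)h^*$ along a passage from the root through a leaf action sum to the loss of that action. The expected regret differs from the expected sum of all gaps by at most $\operatorname{sp}(h^*)\le D$. Hence the expected regret is at least the expected total loss minus $5L$.

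Suppose that the expected regret on $M_0$ is at most $B$. In $M_0$, arms have loss $L\theta$ and tests have loss at least $L/2-1\ge L/4$. Since $B\ge D$, the expected total loss is at most $2B$. So for some $(x,i)$, the numbers $N$ and $N'$ of plays of arm $i$ and test $i$ at $x$ satisfy
$$\theta\,\mathbb E_0N+\tfrac14\mathbb E_0N'\le\frac{2B}{LJ}=\frac{2^{-9}}\theta.$$
Let $M_1:=M_{x,i}$. The divergence between Bernoulli distributions with means $\frac12$ and $\frac12+z$ is at most $4z^2$ for $0\le z\le\frac14$. By the chain rule, the divergence between the laws of the histories is at most
$$16\theta^2\,\mathbb E_0N+4\theta\,\mathbb E_0N'\le\tfrac1{32}.$$
By Pinsker's inequality, their total variation distance is at most $\frac18$.

Let $n_0:=\lfloor T/(8L)\rfloor\ge T/(16L)$. Markov's inequality gives $\mathbb P_0(N\ge n_0/2)\le L/(16\theta^2T)\le\frac18$. Therefore $\mathbb P_1(N\ge n_0/2)\le\frac14$.

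A return to the root takes expected time at most $2L$. So fewer than $n_0$ leaf actions are played with probability at most $\frac14$. Thus in $M_1$, with probability at least $\frac12$, at least $n_0/2$ leaf actions differ from the improved arm. Each has loss at least $L\theta$. The expected regret on $M_1$ is therefore at least
$$\frac{L\theta n_0}4-5L\ \ge\ \frac{\theta T}{128}\ =\ 2^{-17}\,\frac{LJT}B.\tag{16}$$
This proves (i).

For (ii), let $j$ be the largest integer with $2^{j+2}\le K$. Divide the leaves into $2^j$ groups according to the last $j$ turns of their paths. In all MDPs, give the tests of group $y=1,\dots,2^j$ the mean $y2^{-j}$. An alternative now improves arm $i$ at all leaves of one group and leaves the tests unchanged. There are $J:=2^jk$ alternatives, and $DKA/120\le LJ\le DKA$.

Aggregate nodes of equal depth whose paths agree in all turns after the first $\ell-j$. With $\{g\}$ and $\{b\}$, this is a perfect aggregation with $\ell-j+1+2^{j+1}\le K$ meta-states. It is $2^{-j}$-separated by the argument of Section 7.2, started from the groups.

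Take $B:=2^{-10}\sqrt{LJT}$ and define $\theta$ as before. Then (15) holds, and $B\ge D$ because $K\ge5$. The preceding argument applies with $N$ counting plays in the whole group. So the expected regret either exceeds $B$ on $M_0$ or is at least (16) on an alternative. Both quantities are at least $2^{-14}\sqrt{DKAT}$. ∎

## 8 Discussion

### 8.1 Related Regret Bounds in the Literature

Jaksch et al. [12] proved the upper bound $\tilde O(DS\sqrt{AT})$ and the lower bound $\Omega(\sqrt{DSAT})$. The rate $\sqrt{HSAT}$ was attained in [25], and tractably without prior knowledge in [5]. Zamir et al. [24] reduce the additive term to $H^2S^3A$, or to $HS^2A$ when $H$ is known. These results also cover weakly communicating MDPs, which ours do not. Theorem 1 has the same leading term for $\lambda=1$. On separated aggregable MDPs it improves that term by a factor of order $\sqrt{\min\{\lambda,S/K\}}$.

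Logarithmic bounds such as that of [12] depend on the gap between policies. They give nothing uniform on our classes, since the MDPs of Theorem 2(ii) have fixed separation and gaps of order $T^{-1/2}$. For contextual bandits with a fixed number of groups of contexts, regret $\tilde O(\sqrt{(S+A)T})$ is possible without separation [15,17]. Theorem 2(i) shows that in MDPs no gain is possible without separation once $2\log_2S+1$ meta-states are allowed.

Our proofs build on several earlier ideas:

- Episodes and the span bound through hitting times come from [12], and divergence balls from [10].
- Lemma 3 is an empirical likelihood bound in the manner of [6]. Its proof uses the portfolio inequality of [7], as in [19].
- Obtaining optimism from monotonicity and a fixed comparison function, and the variance recursion, follow [2,26,24].
- Optimistic sample collection is studied in [22].
- Testing a model by its rewards appears in [18], and testing it against an occasionally run richer learner in [16].
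- Product lower bounds of the kind in Corollary 1 go back to Lattimore's frontier for bandits [13].

### 8.2 Computational Considerations

The function $u$ required in Section 4.1 exists for all data and all partitions. Let $\gamma:=1-1/(4\tau^2)$, and let $v$ be the fixed point of the contraction $v\mapsto\mathcal L(\gamma v)$. Every confidence set allows moving a fraction $1/(2\tau)$ of the mass to a maximizer of $v$. Hence
$$\max v\le1+\gamma\max v,\qquad \min v\ge\gamma\big(\min v+\operatorname{sp}(v)/(2\tau)\big),$$
which gives $\operatorname{sp}(v)\le2\tau$. So $\mathcal L(\gamma v)-\gamma v=(1-\gamma)v$ has span at most $1/(2\tau)$.

After $O(\tau^2\log\tau)$ iterations of the contraction from 0, we have $v'$ with $\|v'-v\|_\infty\le1/(8\tau)$. Then $u:=\gamma v'$ is as required. Thus TestAgg needs polynomially many arithmetic operations and linear maximizations over the convex sets (2). Its gain is statistical. Since it also plans on $\mathcal P_0$, we claim no saving in computation.

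### 8.3 Outlook

We do not know whether the factor $K$ in the separation term or the additive term $\lambda DS^2A$ is necessary, and we have not optimized the logarithms. It would also be desirable to remove $D$ from the additive terms. That would require a learner that profits from an aggregation without classifying the states that are hard to reach.
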